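# Joint Differential Privacy for Any Finite Collaborative Filtering Model: A Few Answers per User at Nearly the Non-Private Sample Size

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recommender system can protect its users by publishing a sanitized model, or by protecting only the answers it sends out. We show that, when each user receives few answers, the second choice needs nearly as little data as having no privacy.

Suppose each of $n$ users holds $s$ ratings and asks about $k\le s/2$ items, all drawn independently from that user's own distribution. For every finite model whose shared part has description length $B$, we give user-level jointly private predictions in which learning the shared part costs squared error $\tilde O(kB/(\epsilon^2ns))$. The non-private term is $B/(ns)$. If each user receives one recommendation out of $k$ candidates, the overhead relative to the non-private bound is $\tilde O(1/\epsilon^2)$ for every such $k$.

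For low-rank preferences, with $k\le\epsilon\sqrt s$, $\delta\le\epsilon/\sqrt s$ and $s$ at most the catalogue size, the prediction error is minimax optimal up to logarithms. There, every method that publishes a private summary of the ratings pays an overhead of order $\sqrt s/\epsilon$. Privacy holds for all inputs. The results concern sample size, and the algorithms are not computationally efficient.

**Keywords:** Recommendation, Collaborative Filtering, Joint Differential Privacy, Sampling, Sample Complexity

## 1. INTRODUCTION

A collaborative filtering system predicts what one user will like from what the others have rated. Its answers carry information about those others, and an attacker who controls some accounts can extract it [2].

The usual defence is to sanitize the data or the model and then publish it [3, 5, 6]. Zhu and Sun [1] proposed to protect the recommendation procedure instead, and combined this with sampling of users. Their guarantee covers the list sent to one user, for two particular scores. The question behind their proposal remained open. When all users are served and may collude, does protecting the procedure need less data than protecting the model, and for which recommenders?

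We answer this for every finite model, assuming that each user's ratings and requests are independent draws from a distribution particular to that user. Let the model have a shared part of description length $B$ and a personal part of length $b$, and let OPT be its best squared error. With $n$ users and $s$ ratings each, non-private least squares has error $O(\mathrm{OPT}+b/s+B/(ns))$. Under joint differential privacy [4], which protects a user's whole record against all other users together, we prove the following for $k\le s/2$.

- **Predictions (Theorem 6).** For any fixed $\eta\in(0,1/8]$, each user can receive $k$ predictions with error
$$(1+8\eta)\,\mathrm{OPT}+\tilde O\Big(\frac{b+1}{s}+\frac{k}{\epsilon^2}\cdot\frac{B}{ns}\Big).$$
- **Recommendations (Theorem 7).** If each user receives only one of its $k$ candidates, the overhead $k/\epsilon^2$ becomes $1/\epsilon^2$.
- **Arbitrary recommenders (Corollary 1).** For independently drawn users, any recommender trained on $m$ users can be matched within any constant error by a private one. It needs $\tilde O(km/\epsilon^2)$ users, each with twice as many ratings.
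- **Lower bounds (Theorem 8).** For low-rank preferences, small $\delta$ and $s$ at most the catalogue size, predictions require overhead $\min\{k/\epsilon^2,\sqrt s/\epsilon\}$. Publishing requires $\sqrt s/\epsilon$.

We give two algorithms, Differentially Private Mixing (DP-MIX) and Differentially Private Descent (DP-DESC). Both fit a regularized mixture of models to a random sample of users, average over samples, and add noise to the answers alone. The fitted models are never released. DP-MIX takes one round. DP-DESC takes several and reaches the rate above.

Section 1.1 discusses earlier work and Section 2 fixes notation. Sections 3 and 4 present the two algorithms with their analyses. Section 5 proves the lower bounds, and Section 6 concludes.

### 1.1 Related Work

McSherry and Mironov [3] publish a noisy covariance matrix. Jain et al. [5] and Chien et al. [6] give efficient jointly private matrix completion by publishing item-side statistics. For $d$ items, the guarantee of [6] assumes incoherence and uniform sampling, and needs at least about $d/(\epsilon\sqrt s)$ users. At constant rank and error we need $\tilde O(kd/(\epsilon^2s))$ users and neither assumption. Their methods, however, give each user a whole row.

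For general models, the private Occam bound [7] needs about $B/\epsilon$ users, however many ratings each has. Ghazi et al. [8] save a factor of about $\sqrt s$ when all users have the same distribution. We save the full factor $s$ and let the users differ.

The closest work is that of Aliakbarpour et al. [9]. They separate joint privacy from publishing for two specific problems, in which each user needs one coordinate of a common mean. There the requested coordinates can be estimated directly with low sensitivity. A general model offers no such estimator.

Private prediction [11, 12, 13, 14] protects single examples and mostly builds on sample-and-aggregate [10]. Applied to whole users, that method trains $n/m$ copies of a recommender and perturbs $nk$ averages. It needs $n/m\gtrsim\sqrt{nk}/\epsilon$, so $n$ is quadratic in $m$. Our bound is linear in $m$.

We borrow several tools: stability from regularization [15] and bagging [16], Lipschitz extension for privacy [17], extension of Hölder maps [18, 19], stability under deletions [8], dyadic decompositions [20], fingerprinting [21, 22], exponential perturbation of a maximum [25], and describing a predictor by its training set [26]. To our knowledge, the upper bounds and the sensitivity argument assembled in Section 3.2 are new. The lower bound adapts a known method.

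## 2. PRELIMINARIES

Let $U$ be a set of $n$ users, $X$ a finite set of items, and $Y\subset[0,1]$ a finite rating scale containing 0 and 1. The record of user $u$ consists of $s=2w$ rated items $(x_{uj},y_{uj})$ and $k$ requests $q_{u1},\dots,q_{uk}\in X$. We assume $k\le w$, except in Lemma 8 and Theorem 8.

Throughout, $0<\epsilon\le1$, $0<\delta\le1/e$ and $L=\ln(1/\delta)$. The notation $\tilde O$ hides powers of logarithms of the problem parameters, including $1/\delta$.

### 2.1 Differential Privacy

**DEFINITION 1 (Joint Differential Privacy [4]).** Let $\mathcal A_{-v}$ denote the outputs that algorithm $\mathcal A$ sends to users other than $v$. The algorithm is $(\epsilon,\delta)$-jointly private if, for every $v$, all inputs $M,M'$ differing only in the record of $v$, and every event $S$,
$$\Pr[\mathcal A_{-v}(M)\in S]\le e^\epsilon\Pr[\mathcal A_{-v}(M')\in S]+\delta.\tag{1}$$

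Both the ratings and the requests of $v$ are protected, even if all other accounts belong to the attacker.

A *publishing algorithm* releases a summary of the ratings that satisfies (1) for every $v$. Each user then predicts any item from the summary and its own ratings. Such an algorithm is jointly private for every $k$.

**THEOREM 1 (Gaussian Composition [23]).** Let two processes each output $T$ vectors. Suppose each vector, given the earlier ones, is Gaussian with covariance $\sigma^2I$, and after any common history the two means are at most $\Delta$ apart. If $\sigma^2\ge4T\Delta^2L/\epsilon^2$, the two laws satisfy (1).

### 2.2 Extension and Sampling

**THEOREM 2 (Kirszbraun [18]).** A Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant.

**THEOREM 3 (Hoeffding [24]).** Let $S$ and $S'$ be sums of $k$ uniform draws from a finite list, without and with replacement respectively. Then $\mathbb Ee^{tS}\le\mathbb Ee^{tS'}$. Also, every random $y\in[0,1]$ satisfies $\mathbb Ee^{t(y-\mathbb Ey)}\le e^{t^2/8}$.

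### 2.3 Models and Error

**DEFINITION 2 (Population and Error).** A population gives each user an arbitrary distribution $P_u$ on $X\times Y$. Rated items are drawn from $P_u$ and requests from its item marginal, all independently. Put $f_u(x)=\mathbb E_{P_u}[y\mid x]$. Predictions $\hat y_{ut}\in[0,1]$ have error
$$\mathrm{err}=\frac1{nk}\sum_{u,t}\mathbb E\big(\hat y_{ut}-f_u(q_{ut})\big)^2 .$$

**DEFINITION 3 (Model).** A model is a finite family of predictors $h_{\theta,a}:X\to[0,1]$, with shared parameter $\theta\in\Theta$ and personal parameter $a\in A$. Put $B=\ln|\Theta|$, $b=\ln|A|$ and
$$\mathrm{OPT}=\min_\theta\frac1n\sum_u\min_a\mathbb E_{x\sim P_u}\big(h_{\theta,a}(x)-f_u(x)\big)^2 .$$
We write $\theta^*$ for a minimizer.

## 3. PROTECTION FOR AN ARBITRARY RECOMMENDER SYSTEM

### 3.1 The Non-Private Recommender and the Inference Attack

The first $w$ ratings of $u$ form its *training sample*. Its *pool* $\tilde x_{u1},\dots,\tilde x_{uw}$ lists the $k$ requests, followed by the items of $w-k$ further ratings. In a population, the pool is an i.i.d. sample independent of the training sample.

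For a predictor $h$, define
$$\ell_u(h)=\frac1w\sum_{j\le w}(h(x_{uj})-y_{uj})^2,\qquad e_u(h)=\frac1w\sum_{j\le w}(h(\tilde x_{uj})-f_u(\tilde x_{uj}))^2 .$$
Put $\ell_u^0=\ell_u(f_u)$. For $\eta\in(0,1)$, the *overfit* of $h$ is
$$o_u(h)=(1-\eta)e_u(h)-\ell_u(h)+\ell_u^0 .$$

Let $g_{u\theta}$ minimize $\ell_u$ among the predictors $h_{\theta,a}$, $a\in A$. We write $\ell_u(\theta)$, $e_u(\theta)$ and $o_u(\theta)$ for the values at $g_{u\theta}$. Comparing with the best personal parameter gives
$$\frac1n\sum_u\mathbb E[\ell_u(\theta^*)-\ell_u^0]\le\mathrm{OPT}.\tag{2}$$

**LEMMA 1 (Overfit).** For every population and fixed $V\subseteq U$,
$$\mathbb E\max_\theta\sum_{u\in V}o_u(\theta)\le\frac4{\eta s}(B+b|V|).$$
The same holds for the positive parts $o_u(\theta)_+$, with $b+1$ in place of $b$.

*Proof.* Fix $u$ and $h$. Put $t=\eta/2$ and $D=(h(x)-f_u(x))^2\in[0,1]$. One training rating contributes $D-2(h(x)-f_u(x))(y-f_u(x))$ to $w(\ell_u(h)-\ell^0_u)$. By Theorem 3 and convexity, the exponential moment of this term at $-t$ is at most
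$$\mathbb Ee^{-(t-t^2/2)D}\le e^{-(t-t^2)\mathbb ED}.$$
One pool item satisfies $\mathbb Ee^{t(1-\eta)D}\le e^{(t-t\eta+t^2)\mathbb ED}$. The two exponents cancel, so $\mathbb Ee^{two_u(h)}\le1$.

Summing over $a$ gives $\mathbb Ee^{two_u(\theta)}\le|A|$ and $\mathbb Ee^{two_u(\theta)_+}\le1+|A|\le e^{b+1}$. Multiply over the independent users, sum over $\theta$, and apply Jensen's inequality with $tw=\eta s/4$. ∎

The non-private algorithm minimizes $\sum_u\ell_u(\theta)$ and answers with $g_{u\theta}$. By (2) and Lemma 1 with $\eta=1/2$, its error is at most
$$2\,\mathrm{OPT}+16\Big(\frac bs+\frac B{ns}\Big).\tag{3}$$

An attacker can direct its accounts to the items on which the target affects the fitted model. One record may then change nearly all $nk$ answers by a constant. Noise calibrated to this sensitivity would destroy them.

### 3.2 Quality and Sensitivity

We reduce the sensitivity in four steps. A regularizer makes the fit stable on the pools. Symmetry transfers this to random requests. An extension transfers it to all requests. Sampling then makes it small.

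Besides its record, each user may hold a *state* from a finite set.

**DEFINITION 4 (Quality Function).** Fix $\lambda\in(0,1]$, and let $\mu$ range over distributions on $\Theta$. A quality function has the form
$$\varphi_u(\mu)=\psi_u(\mu)-\frac\lambda w\sum_{j\le w}\|z_u(\mu,\tilde x_{uj})\|^2$$
and takes values in $[0,2]$. Here $\psi_u$ and $z_u(\cdot,x)$ are linear in $\mu$ and are determined by the training sample and state of $u$. The vectors $z_u(\mu,x)$ lie in a Euclidean unit ball.

For $V\subseteq U$, let $\mu_V$ maximize $\Phi_V=\sum_{u\in V}\varphi_u$. Ties are broken by a rule depending only on $\Phi_V$, so reordering a pool does not change $\mu_V$. The answers are
$$Z^V_{ut}=z_u(\mu_V,\tilde x_{ut}),\qquad u\in V,\ t\le k.$$
We write $Z^V_u$ for the concatenated answers to $u$.

**LEMMA 2 (Stability on the Pools).** For all $W\subseteq V$,
$$\frac1w\sum_{u\in W}\sum_{j\le w}\|z_u(\mu_V,\tilde x_{uj})-z_u(\mu_W,\tilde x_{uj})\|^2\le\frac2\lambda|V\setminus W|.$$

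*Proof.* Expand the concave quadratic $\Phi_W$ around its maximizer $\mu_W$. The linear term towards $\mu_V$ is nonpositive. Hence $\lambda$ times the left side is at most $\Phi_W(\mu_W)-\Phi_W(\mu_V)$. Since $0\le\varphi_u\le2$,
$$\Phi_W(\mu_W)\le\Phi_V(\mu_W)\le\Phi_V(\mu_V)\le\Phi_W(\mu_V)+2|V\setminus W|.\qquad∎$$

An *input on $V$* lists the records and states of the users in $V$. Fix $\beta\in(0,1]$ and put $\rho=4k/\lambda+4\ln(2n/\beta)$. Call the input *typical* if
$$S_W:=\sum_{u\in W}\|Z^V_u-Z^W_u\|^2\le\rho\,|V\setminus W|\quad\text{for every }W\subseteq V.$$

**LEMMA 3 (Random Requests).** Fix any input on $V$ and permute each pool independently and uniformly. The result is typical with probability at least $1-\beta$.

*Proof.* Fix $W$ with $j=|V\setminus W|\ge1$. The permutations leave $\mu_V$ and $\mu_W$ unchanged. Thus each $u\in W$ independently contributes to $S_W$ a sum of $k$ draws without replacement from $w$ fixed numbers in $[0,4]$.

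Lemma 2 gives $\mathbb ES_W\le2kj/\lambda$. By Theorem 3 and the bound $e^x\le1+(e-1)x$ on $[0,1]$,
$$\mathbb Ee^{S_W/4}\le e^{(e-1)\mathbb ES_W/4}\le e^{kj/\lambda}.$$
So $\Pr[S_W>\rho j]\le(\beta/2n)^j$. At most $n^j$ sets have this value of $j$, and $\sum_{j\ge1}(\beta/2)^j\le\beta$. ∎

**LEMMA 4 (Arbitrary Requests).** There is a map $\hat Z^V$ on all inputs on $V$ that equals $Z^V$ on typical inputs and has every answer in the unit ball. If $M$ and $M'$ differ at $j$ users, then
$$\|\hat Z^V(M)-\hat Z^V(M')\|^2\le5\rho j.$$

*Proof.* First let $M,M'$ be typical, and let $W$ be the set of users on which they agree. Both inputs give the same $Z^W$. By the triangle inequality through $Z^W$, the users in $W$ contribute at most $4\rho j$ to $\|Z^V(M)-Z^V(M')\|^2$. The other users contribute at most $4kj\le\rho j$.

Encode each user's record and state by an indicator vector scaled by $1/\sqrt2$, and concatenate these. Inputs differing at $j$ users are then at Euclidean distance $\sqrt j$. So $Z^V$ is $\sqrt{5\rho}$-Lipschitz on typical inputs. Extend it by Theorem 2 and project each answer onto the unit ball. ∎

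The maps $\hat Z^V$ are fixed before any data are seen. Now let $V$ contain each user independently with probability $p$, and define the deterministic average
$$\bar Z_u=\mathbb E_V[\hat Z^V_u\mid u\in V].\tag{4}$$

**LEMMA 5 (Sampling).** If $M,M'$ differ only in the record and state of $v$, then
$$\sum_{u\ne v}\|\bar Z_u(M)-\bar Z_u(M')\|^2\le5p\rho .$$

*Proof.* Let $D^V_u=\hat Z^V_u(M)-\hat Z^V_u(M')$, which vanishes unless $v\in V$. For $u\ne v$, Jensen's inequality gives
$$\|\bar Z_u(M)-\bar Z_u(M')\|^2=p^2\big\|\mathbb E[D_u^V\mid u,v\in V]\big\|^2\le\mathbb E\big[\mathbf 1_{u,v\in V}\|D^V_u\|^2\big].$$
By Lemma 4, the sum over $u$ is at most $5\rho\Pr[v\in V]$. ∎

### 3.3 Private Recommendation with Sampling

Both of our algorithms follow one template.

> **Algorithm 1** (Sampled procedure)
>
> **Input:** the records; quality functions for $T$ rounds, with a common $\lambda$; parameters $\sigma,\beta\in(0,1]$.
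>
> 1. Set $p=\epsilon^2\sigma^2/(20T\rho L)$ and give each user a fixed initial state.
> 2. In each round, compute (4) and send $u$ the message $O_u=\bar Z_u+N(0,\sigma^2I)$, with independent noise. Each user updates its state deterministically from its state and message.
> 3. Each user computes its output from its own record, its messages and fresh randomness.

> **Algorithm 2** (DP-MIX, with accuracy parameter $\alpha\in(0,1)$)
>
> 1. Let $\psi_u(\mu)=\sum_\theta\mu(\theta)(2-\ell_u(\theta))$ and $z_u(\mu,x)=\sum_\theta\mu(\theta)g_{u\theta}(x)$.
> 2. Run Algorithm 1 with $T=1$, $\lambda=\sigma^2=\alpha$, $\beta=\alpha\sigma/(nk)$ and constant states.
> 3. Output $O_{ut}$ clipped to $[0,1]$.

### 3.4 Analysis of Privacy

**THEOREM 4 (Privacy).** Algorithm 1 is $(\epsilon,\delta)$-jointly private.

*Proof.* Let $M,M'$ differ at $v$. Condition on the noise in the messages to $v$, using the same values in both runs. Given the earlier messages to the other users, all states in both runs are determined, and they can differ only at $v$.

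By Lemma 5, the means of the next messages to the others are at most $\sqrt{5p\rho}$ apart. Theorem 1 applies because $\sigma^2=4T(5p\rho)L/\epsilon^2$. Averaging over the conditioned noise and post-processing preserve (1). ∎

### 3.5 Analysis of Error

The *ideal version* of Algorithm 1 uses $Z^V$ in place of $\hat Z^V$. It serves only in the analysis.

**LEMMA 6 (Real and Ideal).** Suppose that in the ideal version, for fixed noise, reordering the pools changes no state. Then on any population, the joint laws of data and outputs in the two versions are within total variation distance $Tnk\beta/\sigma$.

*Proof.* Run both versions on the same data. Couple each round optimally as long as all earlier messages agree. The chance of a first disagreement in a given round is at most $1/(2\sigma)$ times the expected distance between the two means, both evaluated at the ideal states. That distance is at most
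$$\sum_u2\sqrt k\,\Pr_V[\text{the input on }V\text{ is not typical}\mid u\in V].$$
Given the ideal noise, the training samples and the unordered pools, the ideal states are fixed and the pool orders are independent and uniform. By Lemma 3, the expected distance is at most $2n\sqrt k\beta$. Sum over the rounds. ∎

**THEOREM 5 (Accuracy of DP-MIX).** For every model and population,
$$\mathrm{err}\le\mathrm{OPT}+4\alpha+\frac{4b}{\alpha s}+O\Big(\frac{(k/\alpha+\ln n)L}{\alpha^2\epsilon^2}\cdot\frac B{ns}\Big).$$

*Proof.* Passing to the ideal version costs at most $\alpha$, and the noise costs at most $\sigma^2=\alpha$. Apply Jensen's inequality over $V$ and $\theta$. Then average over the pool orders, which do not affect $\mu_V$. This gives
$$\mathrm{err}\le2\alpha+\frac1{pn}\,\mathbb E\sum_{u\in V}\sum_\theta\mu_V(\theta)e_u(\theta).$$

With $\eta=\alpha$, we have $e_u(\theta)\le\alpha+\ell_u(\theta)-\ell_u^0+o_u(\theta)$. Comparing $\mu_V$ with the point mass at $\theta^*$ gives
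$$\sum_{u\in V}\sum_\theta\mu_V(\theta)\ell_u(\theta)\le\sum_{u\in V}\ell_u(\theta^*)+\alpha|V|.$$
By (2) and Lemma 1,
$$\mathrm{err}\le\mathrm{OPT}+4\alpha+\frac4{\alpha s}\Big(\frac B{pn}+b\Big).$$
Finally, $1/p=20\rho L/(\alpha\epsilon^2)$ and $\rho=O(k/\alpha+\ln n)$. ∎

### 3.6 Discussion on Similarity

Zhu and Sun [1] rejected cosine and Pearson item similarities because of their sensitivity. The next result applies to any recommender, whatever similarity it uses.

**COROLLARY 1.** Let the distributions $P_u$ be drawn i.i.d. from an unknown law. Let $\mathcal N$ be any algorithm that predicts a rating in $[0,1]$ from $s$ ratings of each of $m$ users and $s$ ratings of a fresh target user. Let $\mathrm{err}_0$ be its error. Suppose that $n$ users have $2s$ ratings and $k\le s/2$ requests each, and
$$n\ge C\,\frac{(k/\alpha+\ln n)L}{\alpha^3\epsilon^2}\;m\ln(|X||Y|)$$
for a suitable absolute constant $C$. Then an $(\epsilon,\delta)$-jointly private algorithm, which does not know the law, has error at most $\mathrm{err}_0+5\alpha$.

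*Proof.* Set aside $s$ ratings of each user as its profile, and treat pairs (profile, item) as items. Let $\Theta=(X\times Y)^{ms}$ be the set of possible training sets. Let $h_\theta$ be the expected prediction of $\mathcal N$ trained on $\theta$. Then $B=ms\ln(|X||Y|)$ and $b=0$.

Apply Theorem 5 conditionally on the $P_u$ and the profiles. The expectation of OPT is at most the error of every fixed $\theta$. By Jensen's inequality, the error of a randomly drawn $\theta$ is at most $\mathrm{err}_0$ on average. ∎

## 4. PROTECTION AT NEARLY THE NON-PRIVATE RATE

In DP-MIX, the regularizer and the noise must shrink with the target error, so the error decays more slowly than (3). DP-DESC avoids this. Each user approves the parameters that beat a personal loss threshold, and the thresholds fall over the rounds.

### 4.1 Codes and Quality

Fix $\eta\in(0,1/8]$, and put
$$J=\lceil\log_2s\rceil+1,\qquad N=2^{J-1},\qquad\Gamma=\{1,\tfrac12,\dots,\tfrac1N\},\qquad\Lambda=\ln\frac{ns}{\eta\delta}.$$

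**DEFINITION 5 (Code).** A code assigns a vector $\phi(g,x)$ of norm at most 1 to each predictor $g$ and pool entry $x$. It comes with at most $J^2N$ *tests*. A test is a vector $\chi$ of norm at most $J$ such that $\langle\chi,\phi(g,x)\rangle\in\{0,1\}$ always. We say that $g$ *passes* at $x$ when the value is 1. One test, $\chi_*$, is always passed.

The state of $u$ is a threshold $\tau_u$. For a step $\gamma\in\Gamma$, define
$$G_u=\{\theta:\ell_u(\theta)\le\tau_u-\gamma\},\qquad\psi_u(\mu)=2\mu(G_u),\qquad z_u(\mu,x)=\sum_{\theta\in G_u}\mu(\theta)\phi(g_{u\theta},x),\tag{5}$$
with $\lambda=1$. Since $\|z_u(\mu,x)\|\le\mu(G_u)$,
$$\mu(G_u)\le\varphi_u(\mu)\le2\mu(G_u).\tag{6}$$
So (5) defines a quality function.

### 4.2 The Descent Algorithm

> **Algorithm 3** (DP-DESC)
>
> **Parameters:** $T=3J^2$, $c=\eta/(6J)$, $\sigma=\eta c\big/\big(J\sqrt{2\ln(2TnJ^2N^3)}\big)$, $\beta=\sigma/(TnkN)$.
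>
> 1. Start with $\tau_u=2$ for all $u$.
> 2. Run Algorithm 1 for $3J$ sweeps. A sweep has one round for each $\gamma\in\Gamma$, with quality function (5).
> 3. In each round, $u$ computes $\hat c_u=\langle\chi_*,O_{u1}\rangle$. If $\hat c_u\ge2c$, it *accepts* and lowers $\tau_u$ by $\gamma$.
> 4. From its last accepted round, $u$ keeps the *estimates* $\langle\chi,O_{ut}\rangle/\hat c_u$ for all tests $\chi$ and requests $t$.

The thresholds range over a finite set, so Theorem 4 gives privacy. In the ideal version, $\hat c_u$ equals $\mathbb E_V[\mu_V(G_u)\mid u\in V]$ plus noise. By induction, no state depends on the pool orders. Lemma 6 therefore puts the two versions within distance $1/N$.

### 4.3 Analysis of Error

Define
$$\mathcal B_k=\frac{\Lambda^3(b+1)}{\eta^2s}+\frac{\Lambda^{12}}{\eta^6}\cdot\frac{kB}{\epsilon^2ns}.$$

**LEMMA 7 (Descent).** Run the ideal version on a population. There is an event $\mathcal E$, determined by the noise, with $\Pr[\mathcal E]\ge1-1/N$. On $\mathcal E$, every user who has accepted has a distribution $\bar\nu_u$ on $\Theta$, not depending on the pool orders, with these properties.

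(a) Each estimate is within $\eta$ of the probability, for $\theta\sim\bar\nu_u$, that $g_{u\theta}$ passes that test at that request.

(b) Put $R_u=\sum_\theta\bar\nu_u(\theta)e_u(\theta)$, or $R_u=1$ if $u$ never accepts. Then
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\frac1n\sum_uR_u\Big]\le\frac{\mathrm{OPT}}{(1-\eta)^2}+O(\mathcal B_k).$$

*Proof.* Let $\mathcal E$ be the event that the noise in every $\langle\chi,O_{ut}\rangle$, in every round, has size at most $\eta c$. There are at most $TnJ^2N^2$ such values, each with variance at most $J^2\sigma^2$. The Gaussian tail bound gives $\Pr[\mathcal E]\ge1-1/N$. We work on $\mathcal E$.

*One round.* Define the measure
$$\nu_u(\theta)=\mathbf 1_{\theta\in G_u}\,\mathbb E_V[\mu_V(\theta)\mid u\in V],$$
with mass $|\nu_u|$. An accepting user has $|\nu_u|\ge c$, and any other user has $|\nu_u|\le3c$. On acceptance, put $\bar\nu_u=\nu_u/|\nu_u|$. If a test has passing probability $F$, then $|\langle\chi,O_{ut}\rangle-F\hat c_u|\le2\eta c$. Dividing by $\hat c_u\ge2c$ proves (a).

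Put $\pi_u=\tau_u-\ell_u^0$ and $\omega_u=\sum_\theta\nu_u(\theta)o_u(\theta)_+$. Taking $\pi_u$ before the update, the definitions of $G_u$ and $o_u$ give
$$0\le(1-\eta)\sum_\theta\nu_u(\theta)e_u(\theta)\le|\nu_u|(\pi_u-\gamma)+\omega_u.\tag{7}$$
In every round, $\frac1n\sum_u\omega_u\le\Omega$, where
$$\Omega=\frac1{pn}\,\mathbb E_V\max_\theta\sum_{u\in V}o_u(\theta)_+ .$$

Let $\bar\omega_u$ be the sum of $\omega_u$ over all $T$ rounds. At every time, with $R_u$ referring to the latest acceptance,
$$0\le(1-\eta)R_u\le\pi_u+\bar\omega_u/c.\tag{8}$$
This holds initially because $\pi_u\ge1$, and (7) restores it at each acceptance.

*Progress in a round.* Put $\Pi=\frac1n\sum_u\pi_u$, which never increases. Let $D_\gamma$ be the fraction of users with $\theta^*\in G_u$ in the round with step $\gamma$. By (6) and the optimality of $\mu_V$,
$$2\sum_{u\in V}\mu_V(G_u)\ge|\{u\in V:\theta^*\in G_u\}|.$$
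Averaging over $V$ gives $\frac1n\sum_u|\nu_u|\ge D_\gamma/2$.

For an accepting user, $\gamma|\nu_u|$ is at most the drop in $\pi_u$. For any other user, (7) and (8) give
$$\gamma|\nu_u|\le3c(\pi_u+\bar\omega_u/c)+\omega_u\le3c\pi_u+4\bar\omega_u .$$
By (8), the last expression is nonnegative for every user. Therefore
$$\gamma D_\gamma/2\le(\text{drop in }\Pi)+3c\Pi+4T\Omega.\tag{9}$$

*Progress in a sweep.* Let $\Pi_0$ and $\Pi_1$ be the values before and after a sweep. Put $\Pi^*=\frac1n\sum_u(\ell_u(\theta^*)-\ell_u^0)$. Every real $t\le2$ satisfies
$$t\le1/N+\sum_{\gamma\in\Gamma}\gamma\,\mathbf 1_{t\ge\gamma}.$$
Apply this to $t=\tau_u-\ell_u(\theta^*)$ at the end of the sweep. Thresholds only fall, so $t\ge\gamma$ implies $\theta^*\in G_u$ in the round with step $\gamma$. Hence $\sum_\gamma\gamma D_\gamma\ge\Pi_1-\Pi^*-1/N$.

Summing (9) over the $J$ rounds and using $6cJ=\eta$, we get
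$$3\Pi_1\le(2+\eta)\Pi_0+K,\qquad K=\Pi^*+1/N+8JT\Omega .$$
Here $K\ge0$, since $\Pi^*\ge-\frac1n\sum_uo_u(\theta^*)_+\ge-\Omega$.

So each sweep multiplies the positive part of $\Pi-K/(1-\eta)$ by at most $3/4$. It starts at no more than 2, and after $3J$ sweeps it is at most $1/N$. By (8),
$$\frac{1-\eta}n\sum_uR_u\le\frac K{1-\eta}+\frac1N+\frac{T\Omega}c .$$

*Expectation.* The right side is nonnegative and does not depend on the noise. By (2), $\mathbb E\Pi^*\le\mathrm{OPT}$. By Lemma 1, $\mathbb E\Omega\le\frac4{\eta s}\big(\frac B{pn}+b+1\big)$. The total coefficient of $\Omega$ is $O(\Lambda^3/\eta)$. Finally, $\rho=O(k\Lambda)$ and $\sigma^{-2}=O(\Lambda^5/\eta^4)$, so $1/p=O(k\Lambda^9/(\eta^4\epsilon^2))$. This proves (b). ∎

### 4.4 Predicting Ratings

**THEOREM 6 (Predictions).** For every model and $k\le s/2$, there is an $(\epsilon,\delta)$-jointly private algorithm that on every population has
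$$\mathrm{err}\le(1+8\eta)\,\mathrm{OPT}+O(\mathcal B_k).$$

*Proof.* Round $g(x)$ up to the grid $\{1/N,\dots,1\}$. This changes a squared error by at most $2/N$.

The code has one coordinate for each dyadic interval of the grid. Let $\phi(g,x)$ equal $1/\sqrt J$ on the $J$ intervals containing the rounded value, and 0 elsewhere. Each prefix $\{1/N,\dots,y\}$ is a disjoint union of at most $J$ dyadic intervals. Let $\chi_y$ equal $\sqrt J$ on these and 0 elsewhere. Then $\chi_y$ tests whether the rounded value is at most $y$, and $\chi_*=\chi_1$.

Run DP-DESC with this code. A user who never accepts outputs 0. Any other user draws $\xi$ uniformly from $[\eta,1-\eta]$. For each request, it outputs the least $y$ whose estimate is at least $\xi$, or 1 if there is none.

Consider the ideal version on $\mathcal E$. Fix a request, and let $f=f_u(q_{ut})$. Let $Q$ be the quantile function of the rounded value of $g_{u\theta}(q_{ut})$ for $\theta\sim\bar\nu_u$. Lemma 7(a) gives $Q(\xi-\eta)\le\hat y_{ut}\le Q(\xi+\eta)$. Hence
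$$\mathbb E_\xi(\hat y_{ut}-f)^2\le\mathbb E_\xi\big[(Q(\xi+\eta)-f)_+^2+(f-Q(\xi-\eta))_+^2\big]\le\frac1{1-2\eta}\int_0^1(Q(t)-f)^2\,dt .$$

Given the noise, training samples and unordered pools, the request is uniform in its pool. So the integral averages to at most $R_u+2/N$. Apply Lemma 7(b), and note that $(1-\eta)^{-2}(1-2\eta)^{-1}\le1+8\eta$. The complement of $\mathcal E$ and the passage to the real version each cost at most $1/N$. ∎

### 4.5 Recommending an Item

Now view the $k$ requests as candidates, of which the user receives one. The *regret* is the expected gap in $f_u$ between the best candidate and the chosen one, averaged over users.

Choosing the highest prediction has regret at most $\sqrt{2k\cdot\mathrm{err}}$. With (3), this gives the non-private bound $O\big(\sqrt{k(\mathrm{OPT}+b/s+B/(ns))}\big)$. With Theorem 6, the last term would gain another factor of $k$. Releasing only the winner removes that factor.

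**THEOREM 7 (Recommendations).** For every model and $k\le s/2$, there is an $(\epsilon,\delta)$-jointly private algorithm that on every population has regret
$$\tilde O\left(\sqrt{k\Big(\mathrm{OPT}+\frac{b+1}s+\frac B{\epsilon^2ns}\Big)}\right).$$

*Proof.* After discarding at most half of the ratings, we may assume that $k$ divides $w$. Cut each pool into $w/k$ consecutive blocks. Treat each block as one pool entry, and the first block as the only request.

Lemmas 2–6 and Theorem 4 apply with pool length $w/k$ and one request, since they do not use what the entries are. We keep $e_u$ as the average over all $w$ items. Then Lemma 1 is unchanged and Lemma 7 holds with $\mathcal B_1$. Take $\eta=1/8$.

*The code.* Before seeing the data, draw independent standard exponential variables $\xi_{jt}$ for $1\le j<J$ and $1\le t\le k$. For a block $(x_1,\dots,x_k)$, a scale $\gamma\in\Gamma$ and an index $j$, the *winner* of $g$ is the least $t$ maximizing $g(x_t)+\gamma\xi_{jt}$.

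Let $\phi$ concatenate the indicator vectors of the $J(J-1)$ winners and one constant coordinate 1, all divided by $J$. The tests are the coordinate vectors multiplied by $J$. This is a code for each value of $\xi$.

Run DP-DESC. Each user finds the smallest scale at which some candidate has estimated winning probability at least $1/2$ for some $j$, and takes that candidate. If there is none, or the user never accepted, it takes the first candidate.

*A clear winner exists.* Fix a user and its candidates, and put $f_t=f_u(q_{ut})$. An exponential variable satisfies $\Pr[\xi>a+\frac12]\ge e^{-1/2}\Pr[\xi>a]$ for all real $a$. Apply this to each $t$, given the other variables, and sum over $t$. For each $\gamma$ and $j$, the largest value of $f_t+\gamma\xi_{jt}$ then leads by more than $\gamma/2$ with probability at least $e^{-1/2}$.

So every scale has such a $j$, and all $\xi_{jt}\le\ln(JkN)=O(\Lambda)$, except with probability at most
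$$J(1-e^{-1/2})^{J-1}+1/N=O(1/s).$$

*Regret.* Assume these events and $\mathcal E$ in the ideal version, and suppose that $u$ has accepted. Put
$$\Delta=4\,\mathbb E_{\theta\sim\bar\nu_u}\max_t|g_{u\theta}(q_{ut})-f_t|.$$
Call $\theta$ *close* if this maximum is at most $\Delta$. By Markov's inequality, close parameters have mass at least $3/4$. If $4\Delta>1$, the regret is trivially at most $4\Delta$.

Otherwise, let $\gamma$ be the smallest scale with $\gamma\ge4\Delta$, so $\gamma\le8\Delta+1/N$. For some $j$, all close parameters have the same winner at this scale, and its estimate is at least $5/8$. The user therefore stops at a scale $\gamma'\le\gamma$.

The chosen candidate has winning probability at least $3/8$, so it is the winner of some close parameter. Its regret is at most
$$2\Delta+\gamma'\max_{j,t}\xi_{jt}=O(\Lambda(\Delta+1/N)).$$

Averaged over the order of the blocks, $\Delta$ is at most $4\sqrt{kR_u}$. A user who never accepts has regret at most $1=R_u$. Jensen's inequality and Lemma 7(b) bound the overall regret by $O\big(\Lambda\sqrt{k(\mathrm{OPT}+\mathcal B_1)}\big)$. This absorbs all the $O(\Lambda/s)$ terms, including the passage to the real version. ∎

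## 5. LOWER BOUNDS

Let $|X|=d$. A population has *rank at most $r$* if the $f_u$ agree, on their supports, with the rows of a matrix in $[0,1]^{n\times d}$ of rank at most $r$. In this section, assume $s\le d$, $r\le\min\{n,d\}$ and $\delta\le\epsilon/\sqrt s$, and put
$$\kappa=\min\{k/\epsilon^2,\ \sqrt s/\epsilon\}.$$

### 5.1 The Hard Population

Draw item means $f(i)$ independently and uniformly from $[0,1]$. A *group* consists of $g$ users who draw items uniformly and rate item $i$ by a Bernoulli variable of mean $f(i)$.

**LEMMA 8.** Suppose $g=1$ or $gs/d\le\kappa/4000$. Then every $(\epsilon,\delta)$-jointly private algorithm has error above $10^{-3}$ on the group, on average over $f$.

*Proof.* We follow the fingerprinting method [21, 22]. Suppose the error is at most $\alpha=10^{-3}$. Among the $gk$ request positions, fix the $K=\min\{gk,d\}$ with the smallest expected errors $\alpha_e$. Then $\sum_e\sqrt{\alpha_e}\le K\sqrt\alpha$.

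Call position $e$ *kept* if its item $i(e)$ occurs at no earlier chosen position. The expected number of kept positions is at least $K-\binom K2/d\ge K/2$. Put
$$\Sigma_{vi}=\sum_{j:\,x_{vj}=i}(y_{vj}-f(i)).$$

*Accuracy forces correlation.* Condition on all rated and requested items, and let $i=i(e)$. The function $H(t)=\mathbb E[\hat y_e\mid f(i)=t]$ is a polynomial. Differentiating the Bernoulli likelihood and integrating by parts gives
$$\mathbb E\Big[\hat y_e\sum_v\Sigma_{vi}\Big]=\int_0^1t(1-t)H'(t)\,dt=\int_0^1(2t-1)H(t)\,dt\ge\frac16-\mathbb E|\hat y_e-f(i)|.$$
Summing over kept positions and removing the conditioning gives at least $K/12-K\sqrt\alpha$.

Consider the term in which $v$ owns position $e$. Given the items and $f$, $\Sigma_{vi}$ is centred, so we may replace $\hat y_e$ by $\hat y_e-f(i)$. By Cauchy–Schwarz, this term is at most $\sqrt{\alpha_e s/(4d)}\le\sqrt{\alpha_e}/2$.

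Let $C_v=\sum_e\hat y_e\Sigma_{v,i(e)}$, summed over kept positions owned by users other than $v$. Then
$$\sum_v\mathbb EC_v\ge K\Big(\frac1{12}-\frac32\sqrt\alpha\Big)>\frac K{30}.\tag{10}$$
This is impossible if $g=1$.

*Privacy limits correlation.* Let $N_v$ count the ratings by $v$ of kept items. Then $|C_v|\le N_v$ and $\mathbb EN_v\le sK/d$.

Define $C_v'$ with the same $\Sigma_{vi}$, but with predictions computed after redrawing the rating values of $v$. Kept items are distinct, so $\mathbb EC'_v=0$ and $\mathbb E(C'_v)^2\le\mathbb EN_v/4$. Fix $f$ and both inputs, and apply (1) to the tails of the positive and negative parts. Averaging gives
$$\mathbb EC_v\le(e^\epsilon-1)\mathbb E|C'_v|+2\delta\,\mathbb EN_v\le\epsilon\sqrt{sK/d}+2\delta sK/d .$$
With $D=gs/d\le\kappa/4000$, it follows that
$$\frac1K\sum_v\mathbb EC_v\le\epsilon\sqrt{\max\{D/k,\ D^2/s\}}+2\delta D\le\frac1{\sqrt{4000}}+\frac1{2000}<\frac1{30}.$$
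This contradicts (10). ∎

### 5.2 Protecting the Procedure versus Publishing

**THEOREM 8 (Lower Bound).** Let $s\le d$, $r\le\min\{n,d\}$ and $\delta\le\epsilon/\sqrt s$. Every $(\epsilon,\delta)$-jointly private algorithm has
$$\mathrm{err}=\Omega\Big(\min\Big\{1,\ \frac rs+\kappa\,\frac{rd}{ns}\Big\}\Big)$$
on some population of rank at most $r$. For a publishing algorithm, this holds with $\kappa=\sqrt s/\epsilon$ for every $k$.

*Proof.* Form $r$ independent groups, each of size
$$g=\min\big\{\lfloor n/r\rfloor,\ \max\{1,\lfloor\kappa d/(4000s)\rfloor\}\big\},$$
and let the remaining users rate everything 0. The rank is at most $r$.

The data outside a group are independent of that group. So the algorithm restricted to the group is a jointly private algorithm to which Lemma 8 applies. The error, averaged over the item means, is at least
$$10^{-3}rg/n=\Omega(\min\{1,\kappa rd/(ns)\}).$$

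For the term $r/s$, let all users draw uniformly from $r$ fixed items, each user with its own independent uniform means. The Bayes squared error of such a mean after $j$ observations is $1/(6(j+2))$. By Jensen's inequality, the error is at least $1/(6(s/r+2))$.

Finally, a publishing algorithm has the same error for every $k$ and is jointly private for every $k$. Take $k\ge\epsilon\sqrt s$. ∎

**COROLLARY 2 (Minimax Error).** Under the conditions of Theorem 8, let $k\le\epsilon\sqrt s$. The minimax error of $(\epsilon,\delta)$-jointly private prediction over populations of rank at most $r$ is
$$\tilde\Theta\Big(\min\Big\{1,\ \frac rs+\frac k{\epsilon^2}\cdot\frac{rd}{ns}\Big\}\Big).$$

*Proof.* Theorem 8 gives the lower bound. For the upper bound, choose columns of the preference matrix that form a basis of maximum volume for its column space. By Cramer's rule, every column is a combination of these with coefficients in $[-1,1]$. So $f_u(i)=\langle a_u,\theta_i\rangle$ with $a_u\in[0,1]^r$ and $\theta_i\in[-1,1]^r$.

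Round all coordinates to the nearest multiple of $1/(rs)$ and clip predictions to $[0,1]$. This gives a model with $\mathrm{OPT}\le s^{-2}$, $B=rd\ln(2rs+1)$ and $b=r\ln(rs+1)$. Since $s$ is even, $k\le\sqrt s$ implies $k\le s/2$, so Theorem 6 applies. ∎

For example, take $r=k=\epsilon=1$, $s=d$ large and $\delta=d^{-2}$. A number of users polylogarithmic in $d$ then suffices for any constant error. For a small enough constant error, every publishing algorithm needs $\Omega(\sqrt d)$ users.

## 6. CONCLUSION

Protecting the recommendation procedure can need far less data than protecting the model. For every finite model with independently sampled ratings and requests, user-level joint privacy multiplies the usual bound for learning the shared part by $\tilde O(k/\epsilon^2)$ for $k$ predictions. For one recommendation, the factor is $\tilde O(1/\epsilon^2)$. In the low-rank case, publishing costs a factor that grows as $\sqrt s$.

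Three questions remain. The extension in Lemma 4 ranges over all possible inputs, and we do not know an efficient replacement. Our logarithmic factors are large. Finally, all requests are submitted at once and must follow the users' rating distributions for the accuracy bounds to hold, so accuracy for adaptively chosen requests is open.
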